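# Optimal Label Inference Attacks from Log-loss Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that reports log-loss scores on a hidden dataset reveals its labels, even when the scores are noisy and the precision is bounded. We determine how many scores this takes, including the leading constant. For $N$ labels from $K$ classes, $\phi$ bits of precision and error at most $\tau$, the optimal number of queries is
$$(1+o(1))\,\frac{N\log K}{\log\big(\phi/(\tau\sqrt N)\big)}+O(1).$$
For binary labels, this holds at every noise level from the rounding error of the score up to the point where inference becomes impossible. For more classes, it holds under slightly stronger conditions on the precision. Our attack is deterministic and non-adaptive, and it runs in polynomial time. The matching lower bound applies to adaptive, randomized, computationally unbounded adversaries. It also shows that adaptive coin weighing with a spring scale needs $(2-o(1))N/\log_2N$ weighings, which closes a long-standing gap of a factor two.

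## 1 Introduction

Machine learning competitions and evaluation services commonly grade a classifier by its log-loss on a test set whose labels are kept secret. Let $\mathbb Z_K=\{0,\dots,K-1\}$ be the set of classes, where $K\ge2$.

**Definition 1 (Log-loss score).** For a labeling $\sigma\in\mathbb Z_K^N$ and a matrix $\mathbf u\in(0,1)^{N\times K}$ whose rows sum to one, let
$$\mathrm{LLoss}(\mathbf u;\sigma)=-\frac1N\sum_{i=1}^N\ln u_{i,\sigma_i}.$$

Aggarwal et al. (2021, Theorem 7) gave a polynomial-time attack that recovers all binary labels from scores with error at most $\tau$, using $\phi$ bits of precision and
$$O\!\left(\frac N{\log N}+\frac N{\log(\phi/N\tau)}\right)\tag{1}$$
queries. We ask for the smallest possible number of queries, and we find it to first order. Table 1 compares the two results.

**Table 1.** Number of queries for label inference as $N\to\infty$. The parameters are admissible (Definition 4), $\rho=\Theta(\phi/N\tau)$ is defined in (3), and logarithms have base two. Each entry in the last column is both an upper and a lower bound.

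| Setting | Bound (1) | This paper |
|---|---|---|
| $K=2$, $\rho=\Theta(1)$ | $O(N)$ | $(2+o(1))N/\log N$ |
| $K=2$, $\rho=N^c$, fixed $c>0$ | $O(N/\log N)$ | $(1+o(1))N/((c+\frac12)\log N)$ |
| $K=2$, rounding error only, $\log N=o(\phi)$ | $O(N/\log N)$ | $(2+o(1))N/\phi+O(1)$ |
| General $K$ and $\rho$ | Binary labels only | $(1+o(1))N\log K/\log(\rho\sqrt N)+O(1)$ |

These bounds have consequences in three settings.

**(i) Machine learning competitions.** Suppose an organizer promises scores that are accurate to $\pm\tau$. To first order, no way of adding noise delays full reconstruction longer than rounding to multiples of $2\tau$.

**(ii) Privacy.** We bound the information revealed by rounded scores under any prior on the labels, including correlated priors.

**(iii) Combinatorial search.** Adaptivity does not improve the leading term in coin weighing. The same holds in quantitative group testing with a growing, sublinear number of defectives.

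**Overview of Our Results.** Let $\ell=\log(\rho\sqrt N)$, and let $M^*$ be the optimal number of queries. Our main result (Theorems 2 and 4) is that, for admissible parameters with $\ell\ge40$,
$$\frac{N\log K}{\ell+\frac12\log\ell+6}\ \le\ M^*\ \le\ \frac{N\log K}{\ell-4\log\ell-17}+1.\tag{2}$$
Admissibility implies $\ell>1+\frac12\log N$. The two sides therefore agree to first order as $N\to\infty$, up to the additive one, uniformly in $K$, $\phi$ and $\tau$.

The attack behind (1) learns on the order of $\min\{\log\rho,\log N\}$ bits per query. By (2), the optimal rate is the sum $\log\rho+\frac12\log N$. Theorem 5 gives the corresponding result for imbalanced binary datasets.

**Overview of Our Techniques.**

- For the attack, we convert each noisy score into the exact value of an integer-valued additive function of the labels. We then use Lindström's Möbius construction to combine many mixed-radix encodings. The size of the integers supplies about $\log\rho$ bits per query, and the combination supplies a further $\frac12\log N$.
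- For the lower bound, we follow the posterior distributions of the individual labels. An answer can be far from its predicted value only if these posteriors move substantially. Their total squared movement is bounded by the entropies of the labels. Adaptive queries therefore cannot be much less predictable, on average, than non-adaptive ones.

## 2 Problem Definition and Setting

We study exact recovery of all $N$ labels.

**Models of Computation.** We use the number format of the $\mathsf{FPA}(\phi)$ model of Aggarwal et al. (2021), which has $b=(\phi-1)/2$ fractional bits. Every submitted probability is a positive multiple of $2^{-b}$. Put
$$B=b\ln2,\qquad \rho=\frac B{N\tau},\qquad \ell=\log(\rho\sqrt N).\tag{3}$$
One datapoint contributes at most $B$ to $N\cdot\mathrm{LLoss}$, and the error in this quantity is at most $N\tau$.

Rounding a score to this format already causes error up to $2^{-b-1}$, so we take $\tau\ge2^{-b-1}$. The attacks of Aggarwal et al. (2021, Section 3) use the exact score and lie outside this setting.

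The precision limit applies to the exchange with the server, and the adversary may use multiword arithmetic locally. As in their paper, we measure time in arithmetic operations, including $\exp$ and $\ln$. A *polynomial-time* adversary uses $\mathrm{poly}(N,K)$ operations.

**Threat Model.** The adversary knows $N,K,\phi,\tau$ and sees only the reported scores. It is *non-adaptive* if it fixes all queries in advance, and *adaptive* otherwise. The server may choose its errors in any way within $[-\tau,\tau]$.

**Related Work.** Whitehill (2018) first exploited a log-loss oracle, and Aggarwal et al. (2020) gave a single-query attack on exact scores. Aggarwal et al. (2021) introduced noise and obtained (1). Their sequel (2022) treats other losses and noisy multiclass scores. Its polynomial-time attack reads one block of $O(\log N)$ labels per query.

Our problem is closely related to coin weighing, where a query returns the number of counterfeit coins in a chosen subset. Erdős and Rényi (1963) proved that non-adaptive strategies need $(2-o(1))N/\log N$ weighings. Lindström (1965) and Cantor and Mills (1966) attained this bound, and Jiang and Polyanskii (2019) proved an analogue for fixed larger alphabets. Li and Wang (2020) studied non-adaptive subset queries with bounded additive errors.

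For adaptive strategies, counting gives only $N/\log(N+1)$. Martinsson and Su (2020, Section 1.1) describe the adaptive constant as a central open problem. With $s$ counterfeit coins, Djackov's (1975) non-adaptive lower bound and Bshouty's (2009) adaptive algorithm both have leading term $2s\log(N/s)/\log s$. The counting bound is half of this, a gap discussed by Soleymani and Javidi (2025).

Several of our tools are borrowed. Lemma 1 is the construction of Lindström (1965, 1971) with larger entries. Packing digits of different radices, and the halving strategy in Lemma 5, follow Bshouty (2009). The use of entropy to bound the movement of a posterior martingale appears in Neyman (2012). To our knowledge, the adaptive lower bounds are new, as is an attack that attains the optimal rate uniformly in $K$, $\phi$ and $\tau$.

**Additional Notation.** We write $\log$ for $\log_2$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in bits. We identify an integer $t\ge0$ with the set of positions of the ones in its binary expansion. This defines $|t|$, $r\cap t$ and $r\subseteq t$. Note that $r\subseteq t$ implies $r\le t$.

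## 3 Label Inference from Raw Additive Scores

We first solve a noiseless integer version of the problem. Section 4 reduces noisy log-loss scores to it.

**Definition 2.** Let $L$ be a positive integer. An *additive query of height $L$* consists of tables $a_i:\mathbb Z_K\to\{0,\dots,L\}$ for $1\le i\le N$. Its answer is $\sum_ia_i(\sigma_i)$.

### 3.1 Multi-Query Inference with Polynomial-time Adversary

Fix a number $m$ of queries. For $F:\{0,\dots,m-1\}\to\mathbb Z$ and $0\le t<m$, define
$$D_tF=\sum_{r\subseteq t}(-1)^{|t|-|r|}F(r),\qquad C_t=L\,2^{|t|-1}.$$

**Lemma 1.** *For every $t<m$ and every integer $0\le z\le C_t$, there is a function $F_{t,z}:\{0,\dots,m-1\}\to\{0,\dots,L\}$ with $D_tF_{t,z}=z$ and $D_{t'}F_{t,z}=0$ for all $t<t'<m$.*

*Proof.* At least $2^{|t|-1}$ subsets $r\subseteq t$ have $|t|-|r|$ even. Greedily give them values $G(r)\in\{0,\dots,L\}$ that sum to $z$, and put $G(r)=0$ on the other subsets of $t$. Let $F_{t,z}(r)=G(r\cap t)$. Then $D_tF_{t,z}=z$.

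If $t'>t$, then some position belongs to $t'$ but not to $t$. Toggling this position in $r$ preserves $F_{t,z}(r)$ and reverses its sign in $D_{t'}F_{t,z}$. The terms thus cancel in pairs. ∎

To illustrate how these alternating sums are used, consider four queries on five binary labels, with answers
$$A(0)=\sigma_1+\sigma_5,\quad A(1)=\sigma_1+\sigma_2,\quad A(2)=\sigma_1+\sigma_3,\quad A(3)=\sigma_1+\dots+\sigma_5.$$
Here $D_3A=\sigma_4+2\sigma_5$ reveals two labels. The other three follow by subtraction.

We apply this idea to two kinds of unknowns, which we call *digits of radix $q$*:

- A *label digit* is $x(\sigma_i)$, for a known function $x:\mathbb Z_K\to\{0,\dots,q-1\}$. Its support is $\{i\}$.
- A *count digit*, for $K=2$, is a sum $\sum_{i\in J}\sigma_i$ that is known to be less than $q$. Its support is $J$.

**Lemma 2.** *Suppose that $\lambda=\log(L\sqrt n)\ge20$ and $n\ge\lambda^2$, and put $\kappa=\lambda-3\log\lambda-2$. Let $x_1,x_2,\dots$ be digits with disjoint supports and radices $2\le q_j\le\lambda^2$, and let $h=\sum_j\log q_j$. Then Algorithm 1 determines all the digits with at most $h/\kappa+2n/\lambda^2$ non-adaptive queries of height $L$, in time $\mathrm{poly}(n,N,K)$.*

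> **Algorithm 1: Digit Inference from Additive Queries**
>
> 1. Set $m=\lceil h/\kappa+n/\lambda^2\rceil$.
> 2. For $t=0,\dots,m-1$, move unassigned digits, in order, into group $t$ for as long as the product of its radices stays at most $C_t$. Let $P_j$ be the product of the radices that precede digit $j$ in its group.
> 3. For $r=0,\dots,m-1$, form query $r$ as follows. For a digit $j$ in group $t$ and an index $i$ in its support, set $a_i(k)=F_{t,P_jx_j(k)}(r)$ for a label digit, and $a_i(k)=kF_{t,P_j}(r)$ for a count digit. All other tables are zero. Call the answer $A(r)$.
> 4. For $t=m-1,\dots,0$, read the digits of group $t$ from the mixed-radix expansion of $D_tA$, and subtract their contributions from $A$.

*Proof.* We first show that Step 2 assigns every digit. Bit $j$ equals one in at least $(m-2^j)/2$ of the integers $0,\dots,m-1$. Summing over $0\le j<\lceil\log m\rceil$ gives
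$$\sum_{t<m}|t|\ge\tfrac12m\log m-m.$$
If a digit were left over, the product of the radices in each group $t$ would exceed $C_t/\lambda^2$. Since $m\ge n/\lambda^2$, we would get the contradiction
$$h>\sum_{t<m}\log\frac{C_t}{\lambda^2}\ge m\left(\log L+\tfrac12\log m-2\log\lambda-2\right)\ge m\kappa\ge h.$$

A digit $j$ in group $t$ satisfies $P_jq_j\le C_t$, so the functions in Step 3 exist. The supports are disjoint, so each query has height $L$.

A digit in group $t$ with value $x_j$ contributes either $F_{t,P_jx_j}$ or $x_jF_{t,P_j}$ to $A$. In both cases, its value determines its contribution. When Step 4 reaches $t$, the groups above $t$ have been subtracted. By Lemma 1, the operator $D_t$ annihilates the contributions of the groups below $t$. Hence $D_tA=\sum_{j\text{ in group }t}P_jx_j$, which determines the digits of group $t$.

Finally, $m\le h/\kappa+2n/\lambda^2$ because $n\ge\lambda^2$. Each alternating sum has at most $m$ terms, so the running time is polynomial. ∎

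### 3.2 Extension to the Multiclass Case

Binary labels are already digits. For large $K$, we split each label into small digits while wasting very little information.

**Theorem 1.** *Let $K\ge2$ and $\lambda=\log(L\sqrt N)\ge20$. A deterministic, non-adaptive, polynomial-time adversary recovers every $\sigma\in\mathbb Z_K^N$ from at most*
$$\frac{N\log K}{\lambda-3\log\lambda-5}+1$$
*additive queries of height $L$.*

*Proof.* Let $d\ge0$ be the least integer with $q:=\lceil K/2^d\rceil\le\lambda^2$. Represent a label $k$ by its $d$ lowest bits and the digit $\lfloor k/2^d\rfloor$, which has radix $q$.

If $d=0$, then $q=K$. Otherwise, minimality gives $K/2^d>(\lambda^2-1)/2\ge\lambda^2/4$, and so $2^dq\le K(1+4/\lambda^2)$. In both cases $q\ge2$, and $h:=N(d+\log q)$ satisfies
$$(d+1)N\le h\le(1+6/\lambda^2)N\log K.$$

Suppose first that $N\ge\lambda^2$. Apply Lemma 2, with $n=N$, separately to each of the $d+1$ digit positions. The total number of queries is at most
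$$h/\kappa+2(d+1)N/\lambda^2\le h(1/\kappa+2/\lambda^2).$$

Suppose next that $N<\lambda^2$. Then $\log L>\lambda-\log\lambda$, and in particular $L>\lambda^2$. Pack all the digits greedily into groups whose radices have product at most $L$. The mixed-radix value of a group is a single additive query of height $L$, even if several of its digits come from the same label. Every group but the last has product greater than $L/\lambda^2\ge2^\kappa$. Hence there are at most $h/\kappa+1$ groups.

In both cases the claim follows, since for $\lambda\ge20$,
$$\left(1+\frac6{\lambda^2}\right)\left(\frac1\kappa+\frac2{\lambda^2}\right)\le\frac{1+3/\lambda}{\kappa}\le\frac1{\kappa-3}.\qquad∎$$

## 4 Label Inference from Noised Scores

We now return to log-loss scores. The proofs of Lemmas 4 and 5 are in Appendix A.

**Definition 3 (Aggarwal et al., 2021).** In *$\tau$-robust label inference*, the adversary submits $\mathbf u_1,\dots,\mathbf u_M$. It must recover $\sigma$ from any responses $y_1,\dots,y_M$ that satisfy $|y_t-\mathrm{LLoss}(\mathbf u_t;\sigma)|\le\tau$.

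All submitted probabilities lie in $[2^{-b},1-2^{-b}]$. Changing one label therefore changes the score by at most $\ln(2^b-1)/N$. If this is at most $2\tau$, the server can fix two labelings that differ in one place and always report the average of their scores. So the problem is solvable only if
$$\ln(2^b-1)>2N\tau.\tag{4}$$
In particular, the hypothesis $\phi\ge8+\lceil N\tau\ln2\rceil$ stated with (1) needs a larger constant in this number format.

**Definition 4.** The parameters $(N,K,\phi,\tau)$ are *admissible* if $\tau\ge K2^{-b-2}$ and one of the following holds:

- $K=2$ and (4) holds;
- $K\ge3$ and $B\ge2N\tau+\ln(NK^2)+3$.

For $K=2$, every solvable instance with $\tau\ge2^{-b-1}$ is admissible. For all $K$, admissibility implies $\rho>2$ and $B\ge2\ln K$.

### 4.1 $\tau$-Robust Label Inference under Bounded Precision with Polynomial-time Adversary

We say that height $L$ can be *simulated* if one noisy log-loss query, with polynomial-time computation, yields the exact answer to any given additive query of height $L$.

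**Lemma 3.** *Let $g>0$ and $\eta=Ke^{gL}2^{-b}$. If $\eta\le1/4$ and $g\ge2N\tau+10N\eta$, then height $L$ can be simulated.*

*Proof.* Given tables $a_i$, put
$$W_i=\sum_ke^{-ga_i(k)},\qquad p_{i,k}=e^{-ga_i(k)}/W_i.$$
Then $p_{i,k}\ge e^{-gL}/K=2^{-b}/\eta$. In each row, replace every partial sum by a multiple of $2^{-b}$ within distance $2^{-b}$, keeping the endpoints $0$ and $1$. Let $u_{i,k}$ be the consecutive differences.

The rows of $\mathbf u$ sum to one, and $|u_{i,k}/p_{i,k}-1|\le2\eta\le1/2$. Thus $\mathbf u$ is a valid query and $|\ln u_{i,k}-\ln p_{i,k}|\le4\eta$. Its response $y$ satisfies
$$\Big|Ny-\sum_i\ln W_i-g\sum_ia_i(\sigma_i)\Big|\le N\tau+4N\eta<g/2.$$
So the desired answer is the integer nearest to $(Ny-\sum_i\ln W_i)/g$. ∎

A suitable choice of $g$ gives a height within a logarithmic factor of $\rho$.

**Lemma 4.** *For admissible parameters, one can simulate an integer height $L\ge1$ with*
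$$\frac{\rho}{2000\log(\rho N)}\le L\le\rho.$$

**Theorem 2.** *For admissible parameters with $\ell\ge40$, a deterministic, non-adaptive, polynomial-time adversary solves $\tau$-robust $K$-ary label inference in the $\mathsf{FPA}(\phi)$ model with at most*
$$\frac{N\log K}{\ell-4\log\ell-17}+1$$
*queries.*

*Proof.* Take $L$ from Lemma 4 and let $\lambda=\log(L\sqrt N)$. Since $\log(\rho N)\le2\ell$, we have
$$20\le\ell-\log\ell-12\le\lambda\le\ell.$$
Hence $\lambda-3\log\lambda-5\ge\ell-4\log\ell-17>0$. Now simulate each query of Theorem 1. ∎

### 4.2 Optimality of Multi-Query $\tau$-Robust Inference

We prove the lower bound for a larger class of queries. A *$B$-bounded query* consists of real tables $w_i:\mathbb Z_K\to[0,B]$. The *$\Delta$-rounding server* returns the multiple of $2\Delta$ nearest to $\sum_iw_i(\sigma_i)$, breaking ties upward. In this subsection, $B,\Delta>0$ are arbitrary and $\rho=B/\Delta$.

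Log-loss is the case $w_i(k)=-\ln u_{i,k}$ and $\Delta=N\tau$, with the response divided by $N$. This is a valid server under Definition 3, and $\rho$ agrees with (3).

An answer can take on the order of $\rho N$ values, so counting allows $\log(\rho N)$ bits per query. For non-adaptive queries, independence of the labels reduces the typical range to $\rho\sqrt N$. That argument fails for adaptive queries, because the labels can become strongly correlated given the earlier answers. The next theorem needs no independence.

**Theorem 3.** *Let $\sigma$ be a random labeling that always has at most $s$ nonzero entries, and put $H_1=\sum_iH(\sigma_i)$. Suppose a deterministic adaptive adversary makes $M\ge1$ queries, each $B$-bounded, to the $\Delta$-rounding server. Then the sequence $Y$ of responses satisfies*
$$I(\sigma;Y)=H(Y)\le\frac M2\log\left(36\left(1+\frac{\rho^2sH_1}M\right)\right).$$

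*Proof.* We use two standard inequalities. For probability vectors $p,q$ and an integer-valued random variable $Z$,
$$\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\le\mathrm{KL}(p\|q),\tag{5}$$
$$H(Z)\le\tfrac12\log\big(2\pi e(\mathbb EZ^2+\tfrac1{12})\big).\tag{6}$$
For (5), apply $-\ln x\ge1-x$ to $x=\sqrt{q_k/p_k}$. This proves it in nats, and hence in bits. For (6), add to $Z$ an independent uniform variable on $[-\frac12,\frac12]$. The sum has differential entropy $H(Z)$, which is at most that of a centered Gaussian with the same second moment.

Let $w_{t,i}$ be the tables of query $t$, and let $S_t=\sum_iw_{t,i}(\sigma_i)$. Write the response as $2\Delta Y_t$, where $Y_t\in\mathbb Z$. Let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_t$, and let $\pi_{t,i}$ be the law of $\sigma_i$ given these responses. Define
$$X_t=\mathbb E_tS_t-\mathbb E_{t-1}S_t.$$

*Step 1: the posteriors control $X_t$.* The tables $w_{t,i}$ are determined by $Y_1,\dots,Y_{t-1}$, and each posterior sums to one. Therefore
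$$X_t=\sum_i\sum_{k\ne0}\big(w_{t,i}(k)-w_{t,i}(0)\big)\big(\pi_{t,i}(k)-\pi_{t-1,i}(k)\big).$$
The first factor in each term has absolute value at most $B$. By Cauchy–Schwarz,
$$X_t^2\le B^2\sum_{i,\,k\ne0}\Big(\sqrt{\pi_{t,i}(k)}+\sqrt{\pi_{t-1,i}(k)}\Big)^2\cdot\sum_{i,\,k\ne0}\Big(\sqrt{\pi_{t,i}(k)}-\sqrt{\pi_{t-1,i}(k)}\Big)^2.$$
At every time $t$, the quantity $\sum_{i,\,k\ne0}\pi_{t,i}(k)$ is the conditional expectation of the number of nonzero labels, so it is at most $s$. The first sum above is thus at most $4s$. Applying (5) to the second sum gives
$$X_t^2\le4sB^2\sum_i\mathrm{KL}(\pi_{t,i}\|\pi_{t-1,i}).$$

*Step 2: the total movement is bounded.* For each $i$, the chain rule gives
$$\sum_{t=1}^M\mathbb E\,\mathrm{KL}(\pi_{t,i}\|\pi_{t-1,i})=\sum_{t=1}^MI(\sigma_i;Y_t\mid Y_1,\dots,Y_{t-1})\le H(\sigma_i).$$
Consequently,
$$\sum_{t=1}^M\mathbb EX_t^2\le4sB^2H_1.\tag{7}$$

*Step 3: the responses are predictable.* We always have $|2\Delta Y_t-S_t|\le\Delta$. Since $\mathbb E_tY_t=Y_t$, it follows that $|2\Delta Y_t-\mathbb E_tS_t|\le\Delta$. Let $\widehat Y_t$ be the integer nearest to $\mathbb E_{t-1}S_t/(2\Delta)$, and put $Z_t=Y_t-\widehat Y_t$. Then
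$$|Z_t|\le1+\frac{|X_t|}{2\Delta},\qquad\text{so}\qquad Z_t^2\le2+\frac{X_t^2}{2\Delta^2}.$$
By (7), $\sum_t\mathbb EZ_t^2\le2M+2\rho^2sH_1$.

The earlier responses determine $\widehat Y_t$, so $H(Y_t\mid Y_1,\dots,Y_{t-1})\le H(Z_t)$. By (6) and concavity of the logarithm,
$$H(Y)\le\sum_tH(Z_t)\le\frac M2\log\left(2\pi e\left(\frac{25}{12}+\frac{2\rho^2sH_1}M\right)\right).$$
The bound follows because $2\pi e\cdot25/12<36$. Finally, $I(\sigma;Y)=H(Y)$ because $Y$ is a function of $\sigma$. ∎

Since Theorem 3 allows correlated labels, we can apply it to the set of labelings on which an adversary succeeds. The resulting bound holds even for very small success probabilities.

**Theorem 4.** *Let $\Sigma$ be one of the following sets:*

- *$\mathbb Z_K^N$, in which case put $s=N$;*
- *the binary labelings with exactly $s$ ones, where $1\le s\le N/2$.*

*Assume that $\ell_s:=\log(\rho\sqrt s)\ge1$. Suppose a randomized adaptive adversary makes at most $M$ queries, each $B$-bounded, to the $\Delta$-rounding server. If it recovers a uniformly random $\sigma\in\Sigma$ with probability $p\ge|\Sigma|^{-1/2}$, then*
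$$M\ge\frac{\log|\Sigma|-\log(1/p)}{\ell_s+\frac12\log\ell_s+6}.$$

*Proof.* Fix the adversary's randomness so that it succeeds on a set $G\subseteq\Sigma$ with $|G|\ge p|\Sigma|\ge|\Sigma|^{1/2}$. As $|G|>1$, we have $M\ge1$. Pad every run to exactly $M$ queries. Now let $\sigma$ be uniform on $G$. The responses determine $\sigma$, so $H(Y)=\log|G|$.

We claim that $H_1\le5\log|G|$. In the first case, $H_1\le N\log K\le2\log|G|$. In the second case, the probabilities $\Pr[\sigma_i=1]$ have average $s/N$. Concavity of the binary entropy and the bound $\binom Ns\ge(N/s)^s$ give
$$H_1\le s\log(eN/s)\le\tfrac52s\log(N/s)\le\tfrac52\log|\Sigma|\le5\log|G|.$$

Put $x=(\log|G|)/M$. It suffices to show that $x\le\ell_s+\frac12\log\ell_s+6$, so we may assume $x\ge1$. Theorem 3 gives
$$x\le\tfrac12\log\big(36(1+5\cdot4^{\ell_s}x)\big)\le\ell_s+\tfrac12\log(216x).$$
Using $\log x\le x$, we obtain $x\le2\ell_s+8\le10\ell_s$. Substituting this back yields
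$$x\le\ell_s+\tfrac12\log(2160\,\ell_s)\le\ell_s+\tfrac12\log\ell_s+6.\qquad∎$$

The first case with $p=1$ is the lower bound in (2). The leading term is unchanged for any $p=K^{-o(N)}$. If the reported scores must themselves be multiples of $2^{-b}$, replace $\tau$ by the largest multiple of $2^{-b-1}$ that does not exceed it. This increases $\ell$ by at most one.

### 4.3 Extension to Imbalanced Labelings and Coin Weighing

When positive labels are rare, the adversary can locate them by repeated halving, using Algorithm 1 at each level.

**Lemma 5.** *Suppose $\sigma\in\{0,1\}^N$ is known to have at most $s\le N/2$ ones. Assume $\lambda=\log(L\sqrt s)\ge20$ and $s\ge\lambda^2$, and put $\kappa=\lambda-3\log\lambda-2$. A deterministic, adaptive, polynomial-time adversary recovers $\sigma$ from at most*
$$\frac{s\log(N/s)+8s}{\kappa}+\frac{4s}{\lambda^2}\big(\log(N/s)+2\log\lambda+2\big)$$
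*additive queries of height $L$.*

**Theorem 5.** *Fix $\alpha\in(0,1)$. Let $N\to\infty$ with admissible parameters and $K=2$. Suppose that $N^\alpha\le s=o(N)$ and $\ell_s^2\le s$. For labelings with at most $s$ ones, the optimal number of queries for $\tau$-robust label inference is*
$$(1+o(1))\frac{s\log(N/s)}{\log(\rho\sqrt s)},$$
*and a polynomial-time adversary attains it.*

*Proof.* The lower bound is the second case of Theorem 4. For the upper bound, take $L$ from Lemma 4. Since $\log(\rho N)\le2\ell_s/\alpha$, the number $\lambda=\log(L\sqrt s)$ satisfies $\ell_s-O(\log\ell_s)\le\lambda\le\ell_s$. Also $\ell_s\to\infty$. Lemma 5 therefore applies, and simulating its queries gives the stated bound. ∎

The same lower bound determines the adaptive constant in coin weighing.

**Corollary 1.** *Suppose a weighing reports the number of counterfeit coins in a chosen subset of $N$ coins. The optimal number of adaptive weighings needed to identify all counterfeit coins is*

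1. *$(2+o(1))N/\log N$, if their number is unrestricted;*
2. *$(2+o(1))\,s\log(N/s)/\log s$, if there are $s$ of them, where $s\to\infty$ and $s=o(N)$.*

*Both statements also hold for randomized strategies with any fixed positive success probability.*

*Proof.* A weighing is a $1$-bounded query with an integer value, so the $\frac12$-rounding server answers it exactly. Theorem 4 with $\rho=2$ gives
$$M\ge\frac{2\log(p|\Sigma|)}{\log s+\log(2+\log s)+13},$$
where $s=N$ in the first case. This proves both lower bounds.

The upper bounds are due to Lindström (1965) and Cantor and Mills (1966) in the first case, and to Bshouty (2009) in the second. They also follow from Theorem 1 and Lemma 5 with $L=1$, since the binary queries there have $a_i(0)=0$ and are therefore weighings. ∎

## 5 Conclusion

We showed that the optimal rate of label inference from noisy, bounded-precision log-loss scores is $(1+o(1))\log(\phi/(\tau\sqrt N))$ bits per query. For unrestricted labelings, a fixed list of queries with a polynomial-time decoder attains this rate. Adaptivity, randomness and unlimited computation do not improve it.

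Our results are theoretical, and we have not optimized the constants for practical dataset sizes. It remains open to find the second-order term in (2), and to treat the multiclass instances that satisfy (4) but are not admissible.

## References

- A. Aggarwal, Z. Xu, O. Feyisetan and N. Teissier (2020). On primes, log-loss scores and (no) privacy. arXiv:2009.08559.
- A. Aggarwal, S. P. Kasiviswanathan, Z. Xu, O. Feyisetan and N. Teissier (2021). Label inference attacks from log-loss scores. *ICML*. arXiv:2105.08266.
- A. Aggarwal, S. P. Kasiviswanathan, Z. Xu, O. Feyisetan and N. Teissier (2022). Reconstructing test labels from noisy loss functions. *AISTATS*. arXiv:2107.03022.
- N. H. Bshouty (2009). Optimal algorithms for the coin weighing problem with a spring scale. *COLT*.
- D. G. Cantor and W. H. Mills (1966). Determination of a subset from certain combinatorial properties. *Canad. J. Math.* 18, 42–48.
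- A. G. Djackov (1975). On a search model of false coins. *Topics in Information Theory*, 163–170.
- P. Erdős and A. Rényi (1963). On two problems of information theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8, 229–243.
- Z. Jiang and N. Polyanskii (2019). On the metric dimension of Cartesian powers of a graph. *J. Combin. Theory Ser. A* 165.
- Y.-H. Li and I-H. Wang (2020). Combinatorial quantitative group testing with adversarially perturbed measurements. *IEEE Information Theory Workshop*.
- B. Lindström (1965). On a combinatorial problem in number theory. *Canad. Math. Bull.* 8, 477–490.
- B. Lindström (1971). On Möbius functions and a problem in combinatorial number theory. *Canad. Math. Bull.* 14.
- A. Martinsson and P. Su (2020). Mastermind with a linear number of queries. arXiv:2011.05921.
- A. Neyman (2012). The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164.
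- M. Soleymani and T. Javidi (2025). Learning to ask: Decision transformers for adaptive quantitative group testing. arXiv:2509.01723.
- J. Whitehill (2018). Climbing the Kaggle leaderboard by exploiting the log-loss oracle. *AAAI Workshops*.

## Appendix A: Missing Details from Section 4

### A.1 Simulating Additive Queries under Bounded Precision

**Restatement of Lemma 4.** *For admissible parameters, one can simulate an integer height $L\ge1$ with $\rho/(2000\log(\rho N))\le L\le\rho$.*

*Proof.* We first show that height one can always be simulated.

For $K=2$, take $g=\ln(2^b-1)$ in the construction of Lemma 3. Every $p_{i,k}$ then equals $1/2$, $2^{-b}$ or $1-2^{-b}$, so these probabilities can be submitted without rounding. The error is at most $N\tau$, which is less than $g/2$ by (4). The same decoder therefore works.

For $K\ge3$, take $g=2N\tau+1$. Admissibility gives $\eta=Ke^{g-B}\le e^{-2}/(NK)$. Hence $\eta\le1/4$ and $10N\eta\le1$, and Lemma 3 applies.

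If $K=2$ and $b\le4$, then $\rho\le B2^{b+1}<2000$, so $L=1$ satisfies the claim. From now on, assume that $K\ge3$ or $b\ge5$. Put
$$\theta=\min\{\tau,\tfrac1{64}\},\qquad R=B-\ln K+\ln(16\theta),\qquad g=162N\tau,\qquad L=\max\{1,\lfloor R/g\rfloor\}.$$

We have $R\le B$, and we check that $R\ge1$. If $\theta=\tau$, then $\tau\ge K2^{-b-2}$ gives $R\ge\ln4$. Otherwise $R=B-\ln(4K)$. This is at least $\ln4$ when $K=2$ and $b\ge5$, and at least $3-\ln4$ when $K\ge3$.

If $L>1$, then $gL\le R$, and so
$$\eta\le Ke^{R-B}=16\theta\le\min\{16\tau,\tfrac14\}.$$
Thus $2N\tau+10N\eta\le g$, and Lemma 3 simulates height $L$.

It remains to estimate $L$. The bound $L\le\rho$ follows from $R\le B$ and $\rho>2$. Since $B\ge2\ln K>1$, we have $\rho N=B/\tau\ge\max\{2,1/\tau\}$. This gives $1/(16\theta)\le(\rho N)^2$. Using $\ln K\le B/2$ and $R\ge1$, we obtain
$$B\le2R+2\ln\frac1{16\theta}\le2R+4\ln(\rho N)\le6R\log(\rho N).$$
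Therefore
$$L\ge\frac R{2g}\ge\frac{\rho}{1944\log(\rho N)}.\qquad∎$$

### A.2 Extension to Imbalanced Labelings

*Proof of Lemma 5.* Place the datapoints at the leaves of a complete binary tree of depth $\lceil\log N\rceil$, leaving any extra leaves empty. The *count* of a node is the number of ones below it. One query gives the count of the root.

Suppose the counts at depth $d$ are known, where $2^d<N$. To obtain the counts at depth $d+1$, it suffices to find the count of the left child of each node with positive count.

If $2^d\le s/\lambda^2$, query these left children individually. Together with the root, all such levels cost at most $3s/\lambda^2$ queries.

At most $\log(N/s)+2\log\lambda+1$ levels remain. At each of them, at most $2s/\lambda^2$ nodes have a count $c$ with $c+1>\lambda^2$. Query their left children individually. For every other node with count $c\ge1$, the count of its left child is a count digit of radix $c+1\le\lambda^2$. These digits have disjoint supports, so Lemma 2 applies with $n=s$. The level thus costs at most $h_d/\kappa+4s/\lambda^2$ queries, where $h_d$ is the sum of $\log(c+1)$ over all nodes at depth $d$.

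Since $\log(c+1)\le c$ for integers $c\ge0$, we have $h_d\le s$. By concavity, we also have
$$h_d\le2^d\log(1+s/2^d)\le2\sqrt{s2^d}.$$
By the second bound, the levels with $2^d\le s$ contribute at most $2s/(1-2^{-1/2})<7s$ to $\sum_dh_d$. There are at most $\log(N/s)+1$ levels with $s<2^d<N$, and each contributes at most $s$. Hence
$$\sum_dh_d\le s\log(N/s)+8s.$$
Adding the costs of all levels gives the stated bound. There are $O(\log N)$ levels, and each takes polynomial time. ∎
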